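# The Attainable Accuracy of Transformers for Numerical Linear Algebra Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** One layer of softmax attention can approximate a transpose or a matrix product, but the known constructions subtract nearly equal numbers and then magnify the difference. We determine how many correct digits any choice of weights can deliver in the standard model of floating-point arithmetic with unit roundoff $u$. Let an $n\times n$ matrix be stored with one column per token, as in NLAFormer, and let $n\ge 3h+2$. For the transpose, the outer product, $\mathbf A^\top\mathbf B$ and the residual of a linear system, the smallest error of one layer with $h$ heads and a ReLU network of fixed width is of exact order $u^{h/(h+1)}$. The lower bound allows arbitrary real weights and any embedding dimension, and it holds even if only the exponentials are rounded. A second layer removes the loss: two single-head layers attain error $O(nu)$. We also show that no number of layers gives a small relative error at all scales of the data.

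**Key words.** Transformers, numerical linear algebra, rounding error analysis, attainable accuracy

**MSC codes.** 65G50, 65F10, 68T07

## 1. Introduction

The transformer [1] is increasingly studied as a device for numerical computation. Its input, called the prompt, is a matrix $\mathbf P\in\mathbb R^{d\times T}$ whose columns are called tokens. We use the layer of [2], which has $h$ attention heads and a feedforward network (FFN) with $N$ hidden neurons:

$$
\begin{aligned}
\mathrm{Attn}(\mathbf P)&=\mathbf P+\sum_{r=1}^h\mathbf W_V^{(r)}\mathbf P\cdot\mathrm{softmax}\big((\mathbf W_K^{(r)}\mathbf P)^\top\mathbf W_Q^{(r)}\mathbf P\big),\\
\mathrm{FFN}(\mathbf P)&=\mathbf W_2\,\mathrm{ReLU}(\mathbf W_1\mathbf P+\mathbf b_1\mathbf 1^\top)+\mathbf b_2\mathbf 1^\top,\\
\mathrm{TF}(\mathbf P)&=\mathrm{Attn}(\mathbf P)+\mathrm{FFN}(\mathrm{Attn}(\mathbf P)).
\end{aligned}\tag{1.1}
$$

The columns of $\mathbf W_K\mathbf P$, $\mathbf W_Q\mathbf P$ and $\mathbf W_V\mathbf P$ are the keys, queries and values. The softmax acts on each column, and its arguments are called logits.

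We evaluate (1.1) in the standard model of floating-point arithmetic [3]:

$$
\mathrm{fl}(x\circ y)=(x\circ y)(1+\delta),\quad \circ\in\{+,-,\times,\div\},\qquad \mathrm{fl}(e^x)=e^x(1+\delta),\qquad |\delta|\le u\le 1. \tag{1.2}
$$

Each operation has its own $\delta$. ReLU is exact, and there is no overflow or underflow. Sums may be taken in any order, and the softmax may be evaluated with or without subtracting the largest logit. The *error* of a transformer is the supremum, over the admissible data and all choices of the $\delta$'s, of the largest error in an entry of the result.

### 1.1. Numerical Linear Algebra Operations in Finite Precision

Giannou et al. [4] obtained matrix products by linearizing the softmax, and Gao et al. [5] used this device to express iterative algorithms. Ma, Gao and Ng [2] developed it into NLAFormer. Their model forms a transpose, an outer product or $\mathbf A^\top\mathbf B$ with one layer, two heads and an input of size $O(n^2)$, and it combines such operations into the conjugate gradient (CG) method.

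These analyses assume exact arithmetic. The desired quantity $z$ is placed in a logit with a small factor $c$, so that its exponential is close to $1+cz$. The constant is then cancelled and the remainder is divided by $c$. This is a difference quotient, with truncation error of order $c$ and rounding error of order $u/c$. One therefore expects only half of the digits to survive. It is natural to ask whether other weights can do better.

The closest earlier work is that of Liu et al. [6]. They observed that trained transformers have difficulty multiplying to high precision, and they proved that one single-head causal attention layer cannot represent multiplication exactly. Such a statement does not bound the distance to the product, which can be made arbitrarily small in exact arithmetic. Park, Park and Hwang [7] studied which functions floating-point transformers can represent. Chakrabarti, Pitassi and Alman [8] proved tradeoffs between precision and expressivity for Boolean functions. Upper bounds on rounding errors are given in [9] for the softmax and in [10] for the forward pass of a given transformer. To our knowledge, the best accuracy over all weights has not been determined for any of the operations above.

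### 1.2. Our Contributions

We show that one layer with $h$ heads must lose a fraction $1/(h+1)$ of the digits, and need not lose more. The main result is the lower bound

$$
\text{error}\ \ge\ c_h\,(N+1)^{-2}\,u^{h/(h+1)}\qquad(n\ge 3h+2),
$$

where $c_h>0$ depends only on $h$. The weights may depend on $u$ in any way. Thus the best two-head layer of fixed size retains two thirds of the digits. We also show that two layers with one head each, and no FFN, attain error $O(nu)$. This is the order of the usual bound for an inner product of unit vectors. For these operations the precision gap discussed in [6] is therefore unavoidable with one layer and absent with two.

The constructions use Richardson extrapolation and iterative refinement. The exponent $h/(h+1)$ is familiar from difference formulas of order $h$, and similar exponents occur for approximate bilinear algorithms [11]. The difficulty lies in proving that the softmax denominators, the values and the FFN cannot improve it. For this we combine the maximal-volume principle [12] with Prony's annihilating polynomial. Lower bounds within the model (1.2) have precedents in the work of Miller [13] and of Demmel, Dumitriu and Holtz [14].

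The paper is organized as follows. Section 2 gives the constructions. Section 3 proves the lower bound and applies it to the CG method. Section 4 treats relative accuracy, and Section 5 lists the questions that remain.

### 1.3. Notations

Matrices and vectors are written in boldface, and sets in calligraphic letters. We write $\mathbf E_n$ for the identity matrix, $\mathbf e_i$ for a unit vector and $\mathbf 1$ for a vector of ones. The norm $\|\cdot\|$ is the largest absolute value of an entry, and $|\mathbf A|$ is taken entrywise. Constants in $O(\cdot)$ are absolute unless a subscript indicates otherwise. We put $\gamma=nu$.

## 2. Computing Numerical Linear Algebra Operations to Working Precision

Table 1 compares the layer counts of [2] with the results of this paper.

| Operation | Layers in [2], exact arithmetic | Best error of one layer with $h$ heads | Layers for error $O(u)$ |
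|---|---|---|---|
| Vector transpose | 1 | $\Theta(u^{h/(h+1)})$ | 2 |
| Matrix transpose | 1 | $\Theta(u^{h/(h+1)})$ | 2 |
| $\mathbf a\mathbf b^\top$ | 1 | $\Theta(u^{h/(h+1)})$ | 2 |
| $\mathbf A^\top\mathbf B$ | 1 | $\Theta(u^{h/(h+1)})$ | 2 |
| $\mathbf b-\mathbf A\mathbf x$ | 1 | $\Theta(u^{h/(h+1)})$ | 2 |
| $\mathbf A\mathbf B$ | 2 | not determined here | at most 3 (two heads) |

*Table 1. Attainable accuracy as $u\to0$, with $h$, $N$ and $n\ge 3h+2$ fixed.*

We follow the data layout of [2]. There are $T=n+1$ tokens, numbered $0,\dots,n$. For $\mathbf A^\top\mathbf B$ the prompt is

$$
\mathbf P=\begin{bmatrix}\mathbf 0&\mathbf A\\ \mathbf 0&\mathbf B\\ \mathbf 0&\mathbf 0\\ 1&\mathbf 0\\ \mathbf 0&\mathbf E_n\end{bmatrix}.\tag{2.1}
$$

The third block has $n$ rows and receives the result. We denote its contents by $\mathbf Y=[\mathbf y_0,\dots,\mathbf y_n]$. The last $n+1$ rows encode the positions.

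For the other operations only the data rows change. Vectors $\mathbf a,\mathbf b$ are stored as rows, with their $i$th entries in token $i$. The vector $\mathbf x$ is stored in token $n$, and a result that is a vector is also placed in token $n$. The data are *admissible* if $\mathbf x$ and the columns of $\mathbf A,\mathbf B$ have Euclidean norm at most $1$, and $\|\mathbf a\|,\|\mathbf b\|\le1$. For the residual, $\mathbf A$ is symmetric.

Each of the first five operations in Table 1 has the form $\mathbf K^\top\mathbf Q$, where $(\mathbf K,\mathbf Q)$ is, respectively,

$$
(\mathbf a^\top,\mathbf e_n^\top),\quad(\mathbf A,\mathbf E_n),\quad(\mathbf a^\top,\mathbf b^\top),\quad(\mathbf A,\mathbf B),\quad
\left(\begin{bmatrix}\mathbf A\\ \mathbf b^\top\end{bmatrix},\begin{bmatrix}-\mathbf x\\ 1\end{bmatrix}\mathbf e_n^\top\right).\tag{2.2}
$$

In each case $[\mathbf 0,\mathbf K]$ and $[\mathbf 0,\mathbf Q]$ consist of rows of the prompt, up to sign, and $\big\||\mathbf K|^\top|\mathbf Q|\big\|\le2$. We write $\mathbf C=\mathbf K^\top[\mathbf 0,\mathbf Q]=[\mathbf c_0,\dots,\mathbf c_n]$.

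**Theorem 2.1.** *The following transformers exist, with embedding dimension $O(n)$ and all FFNs equal to zero.*

*(i) For each operation in (2.2) and each $h\ge1$, a one-layer, $h$-head transformer with error $O_h\big((nu)^{h/(h+1)}\big)$.*

*(ii) For each operation in (2.2), a two-layer, one-head transformer with error $O(nu)$.*

*(iii) For $\mathbf A\mathbf B$ with $\|\mathbf A\|_2,\|\mathbf B\|_2\le1$, a three-layer, two-head transformer with error $O(n^2u)$. Here (2.1) is padded with one more zero block.*

All heads in the proof use values of the same form. For a scalar $a$, a head of *gain* $a$ has the value matrix $aT[-\mathbf 1,\mathbf E_n]$ in the rows of its result block, and zero elsewhere. This matrix is a linear function of the position rows. If the logits in some column are $(0,\mathbf z)$, the head adds $a\boldsymbol\phi(\mathbf z)$ to that column of the block, where

$$
\boldsymbol\phi(\mathbf z)_i=\frac{e^{z_i}-1}{1+T^{-1}\sum_{l=1}^n(e^{z_l}-1)},\qquad 1\le i\le n.
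$$

**Lemma 2.2.** *Let $\|\mathbf z\|\le1/4$, and let $\gamma$ be below a sufficiently small absolute constant.*

*(a) We have $\boldsymbol\phi=\sum_{k\ge1}\boldsymbol\phi_k$, where $\boldsymbol\phi_k$ is a homogeneous polynomial map of degree $k$, $\boldsymbol\phi_1(\mathbf z)=\mathbf z$, and*

$$
\Big\|\boldsymbol\phi(\mathbf z)-\sum_{k=1}^h\boldsymbol\phi_k(\mathbf z)\Big\|\le4(2\|\mathbf z\|)^{h+1}.
$$

*(b) Suppose that the computed logits are within $\rho\le1/4$ of $(0,\mathbf z)$ and that the position rows have relative errors $O(\gamma)$. Then the computed output of a head of gain $a$ is $a\boldsymbol\phi(\mathbf z)+O(|a|(\rho+\gamma))$.*

*Proof.* For complex $\mathbf z$ with $\|\mathbf z\|\le1/2$ we have $|e^{z_i}-1|<0.65$. Hence $\boldsymbol\phi$ is holomorphic there and $\|\boldsymbol\phi\|\le2$. Cauchy's estimate gives $\|\boldsymbol\phi_k(\mathbf z)\|\le2(2\|\mathbf z\|)^k$, and summing over $k>h$ proves (a).

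For (b), let $\pi_0,\dots,\pi_n$ be the exact softmax of $(0,\mathbf z)$, so that $T\pi_i\le e^{1/2}$. The softmax denominator is a sum of positive terms. Therefore each computed weight is $\pi_i(1+O(\rho+\gamma))$. Entry $i$ of the output is $aT\pi_i-aT\pi_0$. Both terms have modulus at most $2|a|$, and both acquire a relative error $O(\rho+\gamma)$. ∎

*Proof of Theorem 2.1.* We may assume that $\gamma$ is as small as needed in (i) and (ii), and that $n\gamma$ is small in (iii). Otherwise the zero output satisfies the stated bound. We use the standard estimate

$$
|\mathrm{fl}(\mathbf U\mathbf V)-\mathbf U\mathbf V|\le2ku\,|\mathbf U||\mathbf V|
$$

for inner dimension $k$ with $ku\le1/2$ [3, Section 3.5]. Here all inner dimensions are $O(n)$. In (ii) and (iii), a row that a layer does not write to passes through it with relative error $O(u)$.

For (i), put $c=\gamma^{1/(h+1)}$ and $a_r=(-1)^{r-1}\binom hr/r$. The $h$th difference of a polynomial of degree less than $h$ vanishes, so

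$$
\sum_{r=1}^ha_rr=1,\qquad\sum_{r=1}^ha_rr^k=0\quad(2\le k\le h).
$$

Give head $r$ the keys $[\mathbf 0,\mathbf K]$, the queries $rc[\mathbf 0,\mathbf Q]$ and the gain $a_r/c$. Its logits in column $j$ are $(0,rc\,\mathbf c_j)$, and they are computed with error $O(\gamma)$. By Lemma 2.2, the computed result is

$$
\mathbf y_j=\frac1c\sum_{r=1}^ha_r\boldsymbol\phi(rc\,\mathbf c_j)+O_h(\gamma/c)=\mathbf c_j+O_h(c^h+\gamma/c).
$$

The choice of $c$ proves (i).

For (ii), take the first layer from (i) with $h=1$, so that $\|\mathbf Y-\mathbf C\|=O(\gamma^{1/2})$. The head of the second layer has gain $1$, and its keys and queries are

$$
\begin{bmatrix}[\mathbf 0,\mathbf K]\\ [\mathbf 0,\mathbf E_n]\end{bmatrix}
\qquad\text{and}\qquad
\begin{bmatrix}[\mathbf 0,\mathbf Q]\\ -\mathbf Y\end{bmatrix}.\tag{2.3}
$$

Its logits in column $j$ are $(0,\mathbf c_j-\mathbf y_j)$. They are computed with error $O(\gamma)$, because $|\mathbf K|^\top|\mathbf Q|$ and $|\mathbf Y|$ have bounded entries. By Lemma 2.2, the new column is

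$$
\mathbf y_j+\boldsymbol\phi(\mathbf c_j-\mathbf y_j)+O(\gamma)=\mathbf c_j+O(\|\mathbf c_j-\mathbf y_j\|^2+\gamma)=\mathbf c_j+O(\gamma).\tag{2.4}
$$

For (iii), use (ii) to compute $[\mathbf 0,\mathbf A^\top]$ in the additional block. Let $\mathbf X_1$ and $\mathbf X_2$ be the contents of that block after one and two layers. Their columns have Euclidean errors $O((n\gamma)^{1/2})$ and $O(n^{1/2}\gamma)$, respectively. Now let $\mathbf c_j$ denote the columns of $[\mathbf 0,\mathbf A\mathbf B]$, and put $c=\gamma^{1/2}$.

Add to the second layer a head with keys $\mathbf X_1$, queries $c[\mathbf 0,\mathbf B]$ and gain $1/c$, writing to $\mathbf Y$. Its computed logits are within $O(c(n\gamma)^{1/2})$ of $(0,c\,\mathbf c_j)$. Lemma 2.2 gives $\|\mathbf y_j-\mathbf c_j\|=O((n\gamma)^{1/2})$.

In the third layer use (2.3), with $\mathbf X_2$ in place of $[\mathbf 0,\mathbf K]$ and with $\mathbf Q=\mathbf B$. The computed logits are within $O(n^{1/2}\gamma)$ of $(0,\mathbf c_j-\mathbf y_j)$. As in (2.4), the final error is $O(n\gamma)$. ∎

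The same estimates hold if the weights are rounded with relative error $u$. Step (2.4) works because the logits already contain the product to working precision. Once an approximation has been subtracted from them, the softmax is applied to a small argument and no magnification is needed.

## 3. The Accuracy Limit of a Single Layer

We now prove that the exponent in Theorem 2.1(i) is optimal. This does not follow from the theory of difference formulas alone. For a single datum, the softmax denominator really does help: one head can produce $\tanh(cz)/c$, which is accurate to second order. Moreover, data can travel through the values, and the FFN can magnify any part of the attention output. The following theorem shows that none of this improves the exponent when $3h+1$ numbers must be gathered from different tokens into one.

**Theorem 3.1.** *For every $h\ge1$ there is $c_h>0$ with the following property. Put $m=3h+1$ and consider the prompts*

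$$
\mathbf P(\mathbf t)=\mathbf P_0+\mathbf w\sum_{i=1}^mt_i\mathbf e_i^\top,\qquad\mathbf t\in[0,1]^m,\tag{3.1}
$$

*where $d$, $T>m$, $\mathbf P_0\in\mathbb R^{d\times T}$ and $\mathbf w\in\mathbb R^d$ are arbitrary. Take a one-layer transformer with $h$ heads, $N$ hidden neurons and arbitrary real weights. Let $\mathbf y\in\mathbb R^m$ be any affine function of an output token $q\notin\{1,\dots,m\}$.*

*Then for every $0<u\le1$ there are an input $\mathbf t$ and rounding errors allowed by (1.2) such that*

$$
\|\mathbf y-\mathbf t\|\ge c_h(N+1)^{-2}u^{h/(h+1)}.\tag{3.2}
$$

*Only the $hm$ exponentials through which token $q$ attends to tokens $1,\dots,m$ need to be inexact. If $\mathbf t$ is uniformly distributed and, independently, the numbers $\log(1+\delta)$ for these exponentials are independent and uniform on $[-u/2,u/2]$, then (3.2) holds with probability at least $c_h$.*

We first write the computation in coordinates. Give the exponential for token $i\le m$ in head $r$ the relative error $e^{u(\zeta_{ri}-1/2)}-1$, where $\zeta_{ri}\in[0,1]$. This is allowed by (1.2). Let all other operations be exact, and put

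$$
\boldsymbol\xi=(\mathbf t,\boldsymbol\zeta)\in[0,1]^p,\qquad p=m+hm.
$$

The query of token $q$ does not depend on $\mathbf t$. Hence column $q$ of the computed attention output is

$$
\mathbf g(\boldsymbol\xi)=\mathbf g_0+\sum_{r=1}^h\frac{\boldsymbol\alpha_{r0}+\sum_{i=1}^m(\boldsymbol\alpha_{ri}+t_i\boldsymbol\beta_r)e^{z_{ri}}}{D_r},\tag{3.3}
$$

where

$$
z_{ri}=\mu_{ri}+\lambda_rt_i+u\zeta_{ri},\qquad D_r=D_{r0}+\sum_{i=1}^me^{z_{ri}}.
$$

All coefficients are constants. The terms $\boldsymbol\alpha_{r0}$ and $D_{r0}>0$ collect the remaining tokens. It is important that $\boldsymbol\beta_r=\mathbf W_V^{(r)}\mathbf w$ does not depend on $i$.

We need two lemmas. The first finds a grid on which the FFN is affine. Set

$$
Z=2\cdot4^h,\qquad S=2mZ^2(N+1),\qquad\tau=\frac1{4Sp(h+3)^p}.
$$

**Lemma 3.2.** *Let $\boldsymbol\xi^0$ be uniform on $[1/4,3/4]^p$, and let*

$$
\mathcal G=\boldsymbol\xi^0+\tau\{-1,0,\dots,h+1\}^p\subset[0,1]^p.
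$$

*With probability at least $1/2$, both of the following hold.*

*(a) There is one affine map $\Lambda$ such that $\mathbf y=\Lambda(\mathbf g)$ on every edge of $\mathcal G$.*

*(b) Each component of $\mathbf y$ is convex or concave on every axis-parallel segment joining two points of $\mathcal G$.*

*Proof.* Consider a line parallel to a coordinate axis, with parameter $s$. By (3.3), a scalar affine function of $\mathbf g$ restricts to this line as

$$
\psi(s)=a_0+\sum_{r=1}^h\frac{a_r+(b_r+b_r's)e^{\kappa_rs}}{1+d_re^{\kappa_rs}},\qquad d_r>0.
$$

Multiply $\psi$ or $\psi''$ by $\prod_r(1+d_re^{\kappa_rs})^3$. The result is a sum of at most $4^h$ real exponentials, with polynomial coefficients of degree at most one. A nonzero sum $\sum_jP_j(s)e^{\nu_js}$ with real exponents has fewer than $\sum_j(1+\deg P_j)$ real zeros [15, Part V, Problem 75]. Thus each of $\psi,\psi''$ either vanishes identically or has fewer than $Z$ zeros.

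On the line, mark the zeros of those hidden preactivations that do not vanish identically there. This gives at most $NZ$ points. On each remaining interval, the signs of all preactivations are constant, and every $y_k$ is an affine function of $\mathbf g$. On each such interval also mark the zeros of $y_k''$ for $1\le k\le m$, omitting any $k$ for which $y_k''$ vanishes identically. The number of marked points is at most

$$
NZ+m(NZ+1)Z\le S.
$$

For each coordinate direction, the marked points form a Borel set.

Fix one closed edge of the grid, and condition on the coordinates of $\boldsymbol\xi^0$ transverse to it. The edge contains a marked point of its line with probability at most $2\tau S$. There are at most $p(h+3)^p$ edges. Hence, with probability at least $1/2$, no edge contains a marked point of its line.

In that event (b) holds. The signs of the preactivations are also constant on each edge. Since the union of the edges is connected, these signs are the same throughout, which proves (a). ∎

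The second lemma bounds how well $h$ exponentials can imitate a constant when their coefficients are controlled by their exponents.

**Lemma 3.3.** *Let $M\ge1$, and let the real numbers $a_r,\kappa_r$ satisfy $|a_r|\le M|\kappa_r|$ for $1\le r\le h$. Then*

$$
\eta:=\max_{0\le k\le h}\Big|\sum_{r=1}^ha_re^{k\kappa_r}-1\Big|\ \ge\ \tfrac12(6h3^hM)^{-h}.
$$

*Proof.* Put $\sigma=(2h3^hM)^{-1}\le1/6$ and $\mathcal F=\{r:|\kappa_r|>\sigma\}$. Define

$$
R(X)=\prod_{r\in\mathcal F}(X-e^{\kappa_r})=\sum_{k=0}^h\rho_kX^k.
$$

If $r\in\mathcal F$ and $r'\notin\mathcal F$, then

$$
|e^{\kappa_{r'}}-1|\le e^\sigma-1\le2(1-e^{-\sigma})\le2|e^{\kappa_r}-1|.
$$

Consequently $|R(e^{\kappa_{r'}})|\le3^h|R(1)|$, and

$$
\Big|\sum_k\rho_k\sum_ra_re^{k\kappa_r}\Big|=\Big|\sum_{r'\notin\mathcal F}a_{r'}R(e^{\kappa_{r'}})\Big|\le hM\sigma3^h|R(1)|=\tfrac12|R(1)|.
$$

Since $\sum_k\rho_k=R(1)$, it follows that

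$$
\tfrac12|R(1)|\le\eta\sum_k|\rho_k|\le\eta\prod_{r\in\mathcal F}(1+e^{\kappa_r}).
$$

Therefore $\eta\ge\frac12\prod_{r\in\mathcal F}\tanh(|\kappa_r|/2)\ge\frac12(\sigma/3)^h$. ∎

We can now prove the theorem.

*Proof of Theorem 3.1.* Fix a grid that satisfies (a) and (b) of Lemma 3.2. Let $\varepsilon$ be the maximum of $\|\mathbf y-\mathbf t\|$ over its points. We call the points of $\boldsymbol\xi^0+\tau\{0,\dots,h\}^p$ *inner*.

*Step 1: bounding the derivatives.* The derivative of a differentiable convex or concave function lies between its backward and forward difference quotients. Hence, at each inner point, every first partial derivative of every component of $\Lambda(\mathbf g)-\mathbf t$ has modulus at most $2\varepsilon/\tau$.

*Step 2: removing the data from the values.* Let $\boldsymbol\Lambda_0$ be the linear part of $\Lambda$. Choose a vertex $\boldsymbol\theta$ of the nonempty polytope

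$$
\{\boldsymbol\theta\in[-1,1]^m:\ \boldsymbol\theta^\top\boldsymbol\Lambda_0\boldsymbol\beta_r=0,\ 1\le r\le h\}.
$$

The set $\mathcal J=\{i:|\theta_i|=1\}$ has at least $m-h=2h+1$ elements. Put $v_{ri}=\boldsymbol\theta^\top\boldsymbol\Lambda_0\boldsymbol\alpha_{ri}$. By (3.3),

$$
F:=\boldsymbol\theta^\top\Lambda(\mathbf g)=\text{const}+\sum_{r=1}^h\bar v_r,\qquad\bar v_r=\frac{v_{r0}+\sum_{i=1}^mv_{ri}e^{z_{ri}}}{D_r}.
$$

Define $w_{ri}=(v_{ri}-\bar v_r)e^{z_{ri}}/D_r$. Then

$$
\frac{\partial F}{\partial t_i}=\sum_{r=1}^h\lambda_rw_{ri},\qquad\frac{\partial F}{\partial\zeta_{ri}}=u\,w_{ri}.
$$

With $\Delta=2m\varepsilon/\tau$, Step 1 gives, at every inner point,

$$
\Big|\frac{\partial F}{\partial t_i}-\theta_i\Big|\le\Delta,\qquad|w_{ri}|\le\frac\Delta u.\tag{3.4}
$$

*Step 3: freezing the denominators.* Write $\boldsymbol\xi^0=(\mathbf t^0,\boldsymbol\zeta^0)$, and fix $\boldsymbol\zeta=\boldsymbol\zeta^0$. Define vectors in $\mathbb R^{2h}$ by

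$$
\boldsymbol\omega(\mathbf t)=\Big(\frac1{D_r},\,-\frac{\bar v_r}{D_r}\Big)_{r\le h},\qquad
\mathbf f_i(t_i)=\big(\lambda_rv_{ri}e^{z_{ri}},\ \lambda_re^{z_{ri}}\big)_{r\le h}.
$$

Then

$$
\frac{\partial F}{\partial t_i}=\boldsymbol\omega(\mathbf t)^\top\mathbf f_i(t_i).\tag{3.5}
$$

The vector $\boldsymbol\omega$ is common to all tokens, while $\mathbf f_i$ depends only on $t_i$.

Consider all choices of a set $\mathcal I\subseteq\mathcal J$ and numbers $t_i^*\in t_i^0+\tau\{0,\dots,h\}$, $i\in\mathcal I$, for which the vectors $\mathbf f_i(t_i^*)$ are linearly independent. Choose one with $|\mathcal I|$ maximal. Among these, choose one whose vectors span a parallelepiped of maximal $|\mathcal I|$-dimensional volume. Since $|\mathcal I|\le2h$, there is an index $l\in\mathcal J\setminus\mathcal I$. For $0\le k\le h$ we have

$$
\mathbf f_l(t_l^0+k\tau)=\sum_{i\in\mathcal I}b_{ki}\mathbf f_i(t_i^*),\qquad|b_{ki}|\le1.\tag{3.6}
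$$

Indeed, the representation exists by maximality of $|\mathcal I|$. Replacing $\mathbf f_i(t_i^*)$ by its left side multiplies the volume by $|b_{ki}|$, which gives the bound.

Let $\mathbf t^{(k)}$ have the coordinates $t_i^*$ for $i\in\mathcal I$, the coordinate $t_l^0+k\tau$ in position $l$, and the coordinates of $\mathbf t^0$ elsewhere. Each $(\mathbf t^{(k)},\boldsymbol\zeta^0)$ is an inner point. By (3.4) and (3.5),

$$
\big|\big(\boldsymbol\omega(\mathbf t^{(0)})-\boldsymbol\omega(\mathbf t^{(k)})\big)^\top\mathbf f_i(t_i^*)\big|\le2\Delta\qquad(i\in\mathcal I).
$$

Also, $\boldsymbol\omega(\mathbf t^{(k)})^\top\mathbf f_l(t_l^0+k\tau)$ is within $\Delta$ of $\theta_l$. Combining these estimates with (3.6) yields

$$
\big|\boldsymbol\omega(\mathbf t^{(0)})^\top\mathbf f_l(t_l^0+k\tau)-\theta_l\big|\le(4h+1)\Delta.
$$

The denominators no longer vary with $k$. In terms of $w_r=w_{rl}(\mathbf t^{(0)},\boldsymbol\zeta^0)$, and using $|\theta_l|=1$, we have shown that

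$$
\Big|\sum_{r=1}^h\theta_l\lambda_rw_r\,e^{k\lambda_r\tau}-1\Big|\le(4h+1)\Delta,\qquad0\le k\le h.\tag{3.7}
$$

*Step 4: balancing the two errors.* By (3.4), Lemma 3.3 applies to (3.7) with

$$
\kappa_r=\lambda_r\tau,\qquad a_r=\theta_l\lambda_rw_r,\qquad M=\max\{1,\Delta/(u\tau)\}.
$$

It gives $\Delta\ge c'M^{-h}$, where $c'\in(0,1)$ depends only on $h$. If $M=1$, then $\Delta\ge c'$. Otherwise $\Delta^{h+1}\ge c'(u\tau)^h$. Since $u\tau\le1$, in both cases $\Delta\ge c'(u\tau)^{h/(h+1)}$. Therefore

$$
\varepsilon=\frac{\tau\Delta}{2m}\ge\frac{c'}{2m}\,\tau^2u^{h/(h+1)}.
$$

As $\tau(N+1)$ depends only on $h$, some grid point satisfies (3.2) for a suitable $c_h$.

Finally, let $\mathcal B\subseteq[0,1]^p$ be the set where (3.2) holds. We have proved that the random grid meets $\mathcal B$ with probability at least $1/2$. Each of its $(h+3)^p$ points has density at most $2^p$. Hence $\mathcal B$ has measure at least $2^{-p-1}(h+3)^{-p}$. Decreasing $c_h$ if necessary proves the last assertion. ∎

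**Corollary 3.4.** *Let $n\ge3h+2$. For each operation in (2.2), every one-layer transformer with $h$ heads and $N$ hidden neurons has error at least $c_h(N+1)^{-2}u^{h/(h+1)}$. This remains true if the prompt is padded with any constant rows or tokens.*

*For fixed $h$, $N$ and $n$, the optimal one-layer error is therefore $\Theta(u^{h/(h+1)})$ as $u\to0$. Two layers are necessary and sufficient for error $O(u)$.*

*Proof.* Extend $\mathbf t$ by zeros to $\tilde{\mathbf t}\in\mathbb R^n$, and take $q=n>m$. Restrict the data as follows.

- For $\mathbf A^\top$ and $\mathbf A^\top\mathbf B$, take $\mathbf A=\mathbf e_n\tilde{\mathbf t}^\top$ and $\mathbf B=\mathbf E_n$.
- For the vector transpose and $\mathbf a\mathbf b^\top$, take $\mathbf a=\tilde{\mathbf t}$ and $\mathbf b=\mathbf e_n$.
- For the residual, take $\mathbf A=\mathbf E_n$, $\mathbf x=\mathbf 0$ and $\mathbf b=\tilde{\mathbf t}$.

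In every case the data are admissible, the prompt has the form (3.1), and the correct result in token $n$ is $\tilde{\mathbf t}$. Apply Theorems 3.1 and 2.1. ∎

Some condition on $n$ is necessary. With $h\ge n$, a vector can be transposed to working precision by letting each head copy one entry. The corollary also shows that the FFN is an expensive remedy: for fixed $h$ and $n\ge3h+2$, one layer with error $O(u)$ needs $N=\Omega(u^{-1/(2h+2)})$ neurons.

We next apply the theorem to the CG construction in [2, Theorem 3.1]. There a single four-head layer produces the starting vectors, and the loop updates

$$
\mathbf x_{k+1}=\mathbf x_k+\alpha_k\mathbf d_k,\qquad\mathbf r_{k+1}=\mathbf r_k-\alpha_k\mathbf A\mathbf d_k.\tag{3.8}
$$

As is well known for recursively updated residuals [16], an error in the residual persists under these updates.

**Corollary 3.5.** *Let $n\ge14$, and let $\mathbf b$ be stored as a row. Suppose that a four-head layer with $N$ hidden neurons computes the starting vectors $\hat{\mathbf x}_0,\hat{\mathbf r}_0$ in token $n$. Suppose that (3.8) is then executed exactly, with $\mathbf r_k\to\mathbf 0$. For any weights, the worst-case error of $\lim_k\mathbf x_k$ is at least $c_4(N+1)^{-2}u^{4/5}$, already for $\mathbf A=\mathbf E_n$, a zero initial guess and $\|\mathbf b\|\le1$.*

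*Proof.* The updates (3.8) preserve $\mathbf x_k+\mathbf A^{-1}\mathbf r_k$. For $\mathbf A=\mathbf E_n$ the limit is therefore $\hat{\mathbf x}_0+\hat{\mathbf r}_0$. This is an affine function of output token $n$ of the first layer. Apply Theorem 3.1 with $h=4$ and $\mathbf b=\tilde{\mathbf t}$. ∎

Theorem 2.1(ii) removes this source of error. It computes the initial residual, and also each product $\mathbf A\mathbf d_k$ with $\|\mathbf d_k\|_2\le1$, with error $O(nu)$.

## 4. Relative Accuracy with Many Layers

The bounds in Section 2 concern data of a prescribed scale. Conventional matrix multiplication satisfies the stronger bound $O(nu)\,|\mathbf A|^\top|\mathbf B|$ at every scale. A short argument shows that depth cannot recover this property.

**Theorem 4.1.** *Fix $u>0$ and any transformer built from layers (1.1). Apply it to (2.1) with $\mathbf A=\mathbf B=s\mathbf E_n$. There are rounding errors allowed by (1.2) for which the computed $(1,1)$ entry $y(s)$ of the product satisfies*

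$$
\liminf_{s\downarrow0}\frac{|y(s)-s^2|}{s^2}\ge1.
$$

*Proof.* Replace every attention matrix by its exact value at $s=0$. The states of this modified network are continuous piecewise affine functions of $s$, with finitely many pieces. At $s=0$ they agree with the exact states of the transformer.

Every logit $z(s)$ formed from these states is continuous. For sufficiently small $s>0$, all the numbers $\delta=e^{z(0)-z(s)}-1$ therefore satisfy $|\delta|\le u$. Use them as the rounding errors of the corresponding exponentials, and let all other operations be exact. By induction over the layers, the computed transformer coincides with the modified network.

Hence $y(s)=\alpha+\beta s$ for small $s>0$. The quotient in the statement tends to $1$ if $\alpha=\beta=0$, and to infinity otherwise. ∎

Thus the scaling of the data in Theorem 2.1 cannot be dispensed with.

## 5. Concluding Remarks

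We determined the attainable accuracy of a single transformer layer for five basic operations. With $h$ heads the optimal exponent is $h/(h+1)$, and extrapolation across the heads attains it. Placing the error of a first approximation in the logits of a second layer gives working precision, while keeping the $O(n^2)$ input size of NLAFormer.

Several questions remain. The lower bound does not cover the inner product or $\mathbf A\mathbf B$ in the layout of [2], and we do not know whether $\mathbf A\mathbf B$ needs three layers for working precision at this input size. Our constant $c_h$ is very small, and we do not claim that the dependence on $N$ is sharp. Finally, the lower bounds concern the standard model (1.2), with worst-case errors or, in Theorem 3.1, independent random errors. It would be interesting to know whether weights that exploit a particular rounding rule can exceed the exponent $h/(h+1)$.

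## References

[1] A. Vaswani et al., *Attention is all you need*, NeurIPS, 2017.

[2] Z. Ma, Y. Gao, and M. K. Ng, *NLAFormer: Transformers learn numerical linear algebra operations*, arXiv:2508.19557, 2025.

[3] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, 2002.

[4] A. Giannou, S. Rajput, J. Sohn, K. Lee, J. D. Lee, and D. Papailiopoulos, *Looped transformers as programmable computers*, ICML, 2023.

[5] Y. Gao et al., *On the expressive power of a variant of the looped transformer*, arXiv:2402.13572, 2024.

[6] J. Liu, J. Grogan, O. Dugan, A. Rao, S. Arora, A. Rudra, and C. Ré, *Towards learning high-precision least squares algorithms with sequence models*, arXiv:2503.12295, 2025.

[7] S. Park, Y. Park, and G. Hwang, *On the expressive power of floating-point transformers*, arXiv:2601.16450, 2026.

[8] S. Chakrabarti, T. Pitassi, and J. Alman, *Complexity-theoretic tradeoffs between precision and expressivity in transformers*, arXiv:2602.02707, 2026.

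[9] P. Blanchard, D. J. Higham, and N. J. Higham, *Accurately computing the log-sum-exp and softmax functions*, IMA J. Numer. Anal., 41 (2021), pp. 2311–2330.

[10] S. Budzinskiy, W. Fang, L. Zeng, and P. Petersen, *Numerical error analysis of large language models*, arXiv:2503.10251, 2025.

[11] D. Bini, G. Lotti, and F. Romani, *Approximate solutions for the bilinear form computational problem*, SIAM J. Comput., 9 (1980), pp. 692–697.

[12] S. A. Goreinov and E. E. Tyrtyshnikov, *The maximal-volume concept in approximation by low-rank matrices*, Contemp. Math., 280 (2001), pp. 47–51.

[13] W. Miller, *Computational complexity and numerical stability*, SIAM J. Comput., 4 (1975), pp. 97–107.

[14] J. Demmel, I. Dumitriu, and O. Holtz, *Toward accurate polynomial evaluation in rounded arithmetic*, in Foundations of Computational Mathematics, Santander 2005, Cambridge University Press, 2006.

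[15] G. Pólya and G. Szegő, *Problems and Theorems in Analysis II*, Springer, 1976.

[16] A. Greenbaum, *Estimating the attainable accuracy of recursively computed residual methods*, SIAM J. Matrix Anal. Appl., 18 (1997), pp. 535–551.
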